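# Short Trips, Long Rides: Analysis of Nearest-Point Meal Delivery in a Mean-Field Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Xu (2024) compare meal delivery through a microhub with a benchmark in which each deliverer always drives to the nearest pickup or on-board destination. Their approximation makes the benchmark's ride time proportional to the service area $A$, even when order lengths stay fixed. It assumes, however, that the destinations on board are scattered over the whole city. This paper asks whether the effect survives without that assumption. We follow one uncapacitated deliverer on a torus. Pickups form a random field of density $\delta$, redrawn at every stop, while each meal keeps its true destination at a Rayleigh distance of scale $\sigma$. In continuous space, we prove that the mean load is at least $(1/2-\varepsilon)\delta A$, provided that $\sigma^2\le A$ and $\delta\sigma^2\ge C_\varepsilon\ln(eA/\sigma^2)$. With addresses on a grid, the mean load and the mean ride time are both $\Theta(A)$ for every fixed $\delta\in(0,1)$ and $\sigma>0$. In these settings the size effect is real, but it comes from the routing rule. At fixed densities of demand and supply, a simple policy without transshipment has a mean waiting time bounded independently of $A$.

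## 1 Introduction

A new delivery design is judged by the benchmark it beats. For many-to-many services, a classical benchmark is the nearest-point rule of Daganzo (1978). After each stop, the vehicle heads for the closest point that is either a waiting pickup or the destination of something it carries. Shi and Xu (2024) adapt this model to meal delivery by giving orders a Rayleigh length distribution. They find that the advantage of a microhub over this benchmark grows with the service area.

Their model has a puzzling consequence. Let $N_O$ be the number of orders waiting in the entire city and $N_D$ the number carried by one deliverer. They obtain

$$N_D=(1-\gamma)N_O,\qquad \gamma=\Big(1+2\pi\sigma^2\,\frac{N_O+N_D}{A}\Big)^{-1}. \tag{1}$$

At fixed densities, doubling the area therefore doubles each deliverer's load and each meal's ride time. Yet the orders are local, and so is the rule. Why should a one-mile order take longer because the city extends another ten miles?

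One might suspect the derivation of (1), which treats the destinations on board as a fresh uniform sample of the city at every stop. In reality, each destination is created close to the deliverer, who is then drawn toward it. The load could plausibly remain a small cloud that travels with the vehicle.

This study shows that it does not. We keep the mean-field description of the pickups and track the destinations exactly. We prove a lower bound proportional to $A$ in continuous space under heavy demand, and matching upper and lower bounds on a grid at any fixed density. The reason is that the deliverer leaves undelivered meals behind in the neighborhoods it passes through.

Section 2 reviews related work, and Section 3 defines the model. Section 4 states the bounds on the load. Section 5 applies them to the evaluation of microhubs, and Section 6 concludes. All propositions are proved in Appendix A.

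## 2 Literature Review

### 2.1 Nearest-point routing

The closest studies are those of Daganzo (1978) and Shi and Xu (2024). Like the related model of Daganzo and Ouyang (2018), they are approximations that take pending points to be randomly scattered. Nearest-neighbor dispatch has been studied by simulation for single-location requests (Bertsimas and van Ryzin, 1991) and for vehicles serving one customer at a time (Sheridan et al., 2013).

Rigorous analysis of greedy routing is difficult even for single-location requests; see the survey by Rojas-Nandayapa et al. (2011). Foss et al. (2015) treat the line, and Rolla and Sidoravicius (2017) prove stability on the circle. We know of no earlier proof that nearest-point routing makes the load grow with the area when orders are short.

### 2.2 Limits of delivery without transshipment

Waisanen et al. (2008) prove delay lower bounds for policies that assign orders to vehicles using their origins alone. Their endpoints are independent and uniform, so a typical trip crosses the city. Our ride-time bound has the same order as theirs but applies to much shorter trips, for which assignment by origin can do far better (Proposition 5). Gupta et al. (2007) and Nakao and Nagamochi (2008) compare optimal static routes with and without transfers, which does not determine how a particular dispatch rule performs.

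Our proofs borrow several ideas. Revealing random points only when the server searches for them follows Foss et al. (2015). The counting argument for Proposition 2 is in the spirit of the witness counting of Moser and Tardos (2010), with a packing estimate of the kind used by Steele (1989). The route modifications for Proposition 3 are modeled on the pattern argument of Kesten (1963).

## 3 Nearest-Point Delivery with Fixed Destinations

### 3.1 Continuous model

To exclude boundary effects, let the city be a square torus of side $L$ and area $A=L^2$, with Euclidean distance $|\cdot|$. A meal collected at $x$ has destination $x+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of the past. The offset thus has a Rayleigh length and a uniform direction. Let $\varphi$ be its density on the torus.

One deliverer, with speed $v$ and unlimited capacity, starts empty and travels in *legs*:

1. A new Poisson field of pickups with density $\delta=N_O/A$ is drawn.
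2. The deliverer moves to the nearest point among these pickups and the destinations on board.
3. The deliverer collects or delivers the corresponding meal.

If no point is pending, the deliverer stays in place, and we call the leg *null*.

Step 1 is the mean-field assumption, which stands in for the rest of the fleet. It is implicit in (1), and it is most plausible when the pool of waiting orders turns over many times during a leg. With $m$ busy deliverers, about $m/2$ orders arrive per leg. For the scenario of Shi and Xu with 100 deliverers, radius 1.5 miles and 50 orders per hour per square mile, their equations give $N_O\approx2.5$, against 50 arrivals per leg. No such argument supports redrawing the destinations on board.

### 3.2 Grid model

In the second version, addresses are the nodes of $(\mathbb Z/L\mathbb Z)^2$, with $L\ge5$ and Euclidean torus distance. Before each leg, every node other than the current one independently offers a pickup with probability $\delta\in(0,1)$. The deliverer moves to the nearest pending node, breaking ties uniformly at random. There it delivers all meals addressed to that node and collects one meal if a pickup was offered.

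Destinations are rounded to the nearest node, and $\varphi$ denotes the resulting probability mass function. A meal addressed to its own origin is called *local* and is handed over at once.

### 3.3 System performance metrics

Let $d_k$ be the length of leg $k$, $B_k$ the number of meals on board after it, and $P_n$ the number of meals collected in $n$ legs. The mean load, the mean ride time and the distance driven per meal are

$$N_D=\liminf_{n\to\infty}\frac{\mathbb E\sum_{k\le n}B_{k-1}d_k}{\mathbb E\sum_{k\le n}d_k},\quad W=\liminf_{n\to\infty}\frac{\mathbb E\sum_{k\le n}B_{k-1}d_k}{v\,\mathbb EP_n},\quad \ell=\liminf_{n\to\infty}\frac{\mathbb E\sum_{k\le n}d_k}{\mathbb EP_n}.$$

In particular, $W\ge N_D\ell/v$. The ride time $W$ excludes the wait for pickup.

**Proposition 1.** *In both models, for every $n$,*

$$\mathbb E\sum_{k\le n}d_k\ \ge\ \frac{\mathbb EP_n}{\sqrt{128(\delta+2/A)}}.$$

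A fleet that can afford only a short distance per order must therefore operate with dense pickups.

## 4 Meals on Board

### 4.1 Why meals are left behind

Say that a leg from $p$ to $z$ *sweeps* the closed disk with center $p$ and radius $|z-p|$. A null leg sweeps the whole city. A meal stays on board as long as its destination is not swept.

Take two neighborhoods. One of them was swept more recently than the other, and meals collected there on that occasion and addressed to the other are still on board. Demand is symmetric, so this describes half of all origin-destination pairs, however close they are. One sweep of the city collects about $\delta A$ meals, which suggests a load of at least $\delta A/2$.

An extreme case points the same way. If every grid node offers a pickup, the deliverer performs a simple random walk. By the return-time formula of Kac (1947), a meal addressed to an adjacent node then rides for $A-1$ legs on average.

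Neither observation is a proof for the actual rule. The route depends on the load, and the last sweep of a place is not a stopping time. The deliverer might, for example, leave a neighborhood only on those occasions when it happens to owe no meals there. The next two propositions rule this out.

### 4.2 Load in the continuous model

**Proposition 2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. In the continuous model, if*

$$\sigma\le L\qquad\text{and}\qquad\delta\sigma^2\ge C_\varepsilon\ln(eA/\sigma^2), \tag{2}$$

*then*

$$N_D\ge(1/2-\varepsilon)\,\delta A .$$

*Moreover, for all sufficiently large $a$, the load just after the $a$-th collection is at least $(1/2-\varepsilon)\delta A$ with probability at least $1-e^{-\delta A/C_\varepsilon}$.*

Condition (2) allows $L/\sigma$ to be exponentially large in $\delta\sigma^2$. In this regime (1) predicts $N_D\approx\delta A$, so the bound recovers about half of the predicted load. The factor $1/2$ is the limit of the argument in Section 4.1: a deliverer who sweeps the city in a fixed cyclic order carries exactly $\delta A/2$ meals on average.

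### 4.3 Load in the grid model

**Proposition 3.** *For every $\sigma>0$ and $\delta_0\in(0,1)$ there are constants $c,C>0$ such that, in the grid model with any $L\ge5$ and $\delta\in[\delta_0,1)$,*

$$cA\le N_D\le CA,\qquad cA\le vW\le CA .$$

*Moreover, the expected number of distinct destinations on board is at least $cA$ in long-run average over legs.*

This result needs no heavy-demand condition and holds for arbitrarily large cities. Although every meal is collected near its destination, the deliverer carries meals for a positive fraction of all addresses.

## 5 Comparative Analysis

Let orders arrive with flux $\lambda$ and be served by at most $m$ deliverers. The fleet can drive $\ell_0=mv/(\lambda A)$ miles per order, so keeping up with demand requires $\ell\le\ell_0$. The budget $\ell_0$ does not change when the city grows at fixed densities.

**Proposition 4.** *Suppose that $\ell\le\ell_0$.*

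*(a) There is an absolute constant $C$ such that, in the continuous model with $\sigma\le L$ and $\sigma^2/\ell_0^2\ge C\ln(eA/\sigma^2)$,*

$$W\ge\frac{A}{1024\,\ell_0v}=\frac{\lambda A^2}{1024\,mv^2}.$$

*(b) In the grid model with $A\ge512\,\ell_0^2$, we have $vW=\Theta(A)$, with constants depending only on $\sigma$ and $\ell_0$.*

For comparison, the approximation of Shi and Xu gives a ride time of about $A/(2\ell_0v)$ in regime (a).

A system that sends every meal through one microhub also slows down in larger cities. Origins and destinations are on average at least $L/4$ from the hub, so the mean delivery time is at least $\sqrt A/(2v)$.

Both effects can be avoided by the standard method of partitioning and batching (Bertsimas and van Ryzin, 1991). Give each deliverer a square zone of area $A/m$. Orders originating in the zone are grouped into consecutive batches, and each batch is collected and delivered in one round trip from the center of the zone.

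**Proposition 5.** *Let $m$ be a perfect square, and let orders arrive on the continuous torus as a Poisson process of flux $\lambda$. With a suitable batch size, this policy is stable, and its mean time from order arrival to delivery is at most*

$$\frac Cv\Big(\ell_0+\frac{\sigma^2+A/m}{\ell_0}\Big),$$

*where $C$ is an absolute constant.*

Proposition 5 uses no mean-field assumption. Table 1 collects the three bounds.

**Table 1.** Dependence on the area at fixed $\lambda$, $m/A$, $\sigma$ and $v$.

| Strategy | Mean time to delivery |
|---|---|
| Nearest-point rule, under the conditions of Proposition 4 | at least of order $A$ |
| Every meal through one microhub | at least of order $\sqrt A$ |
| Batching by origin, without transshipment | bounded |

The results support the size dependence that Shi and Xu predict for their benchmark. They also change its interpretation. Beating the nearest-point rule in a large city is not, by itself, evidence for transshipment, because a policy with no transfers already removes that dependence.

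## 6 Conclusion

This paper examined whether short orders lead to short rides under nearest-point routing. With mean-field pickups, they do not. The load is at least proportional to the area in continuous space under condition (2), and it is of exactly that order on a grid at every fixed density.

Three questions remain open. First, we have not treated a finite fleet competing for a persistent pool of orders. Second, in continuous space we prove no upper bound, and no lower bound outside (2). Third, we do not determine the coefficient in (1). Our constants are conservative, and the results establish growth rates rather than numerical predictions for a particular city.

## Nomenclature

| Notation | Description |
|---|---|
| $L$, $A$ | Side and area of the city |
| $\sigma$, $\varphi$ | Rayleigh scale and law of the destination offset |
| $\delta$ | Density of pickups |
| $\lambda$, $m$, $v$ | Order flux, fleet size and speed |
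| $d_k$, $B_k$, $P_n$ | Leg length, load and number of meals collected |
| $N_D$, $W$ | Mean load and mean ride time |
| $\ell$, $\ell_0$ | Distance driven and distance available per order |

## Appendix A. Proof of Propositions

### A.1 Proof of Proposition 1

Put $\delta'=\delta+2/A$. Given the past, a leg collects a meal within distance $r$ with probability at most $8\delta r^2$. It is non-null with probability at least $1-e^{-\delta A/2}\ge\delta/\delta'$. The first probability is thus at most $8\delta'r^2$ times the second.

Every non-null leg collects or delivers, so at most $2P_n$ of the first $n$ legs are non-null. The expected number of collecting legs of length at most $r$ is therefore at most $16\delta'r^2\,\mathbb EP_n$. For $r=(32\delta')^{-1/2}$, this equals $\mathbb EP_n/2$. The other collecting legs contribute an expected distance of at least $r\,\mathbb EP_n/2$. ∎

### A.2 Proof of Proposition 2

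We generate the pickups from independent random "cards". We show that a small load forces many of the most recent cards to be atypical, and that the route has too few ways to arrange this.

In Steps 1–4 the deliverer may start anywhere with any finite load. Only meals collected after the start are counted.

Fix a large integer $J$, depending only on $\varepsilon$. Below, $C$ denotes absolute constants and $C_J$ constants depending only on $J$. Divide the torus into $G=\lceil JL/\sigma\rceil^2$ square cells of side $b\in[\sigma/(2J),\sigma/J]$. Set

$$w=b^2/J,\qquad K=(J-1)G,\qquad M=\lceil(1/2-\varepsilon)\delta A\rceil .$$

Then $A=JGw$. By taking $C_\varepsilon$ large we may assume $\delta w\ge1$ and $M\le\delta A$.

For cells $Q,Q'$, let $\varphi(Q,Q')=\inf_{x\in Q,\,y\in Q'}\varphi(y-x)$. This is symmetric in $Q$ and $Q'$. Lifting to the plane and comparing with a lower Riemann sum of the Gaussian density gives

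$$1-C/J\le b^2\sum_{Q'}\varphi(Q,Q')\le1. \tag{A1}$$

**Step 1: Construction from cards.** Generate each leg by growing a disk around the deliverer until it meets a pending point. Give each cell a clock that records the total area swept in it, added over all legs.

A *card* is a Poisson process of intensity $\delta$ on $[0,w]\times[0,1]$. Take an i.i.d. sequence of cards, numbered $1,2,\dots$. Whenever the clock of a cell is at a multiple of $w$ and is about to advance, that cell draws the next card. Simultaneous draws follow a fixed order. The disk stops in the following cases.

- A cell's clock has advanced by $s$ since its latest draw, and that card contains a point $(s,u)$. A pickup is placed uniformly on the part of the disk's boundary inside the cell. The meal receives the *mark* $u$.
- For a meal with origin $x$ and mark $u$, let $q$ be the $\varphi(\cdot-x)$-mass of the region not swept since its collection. The disk stops when $q$ falls to $u$. The destination is placed on the previously unswept part of the boundary, with density proportional to $\varphi(\cdot-x)$.
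- The disk reaches the destination of a meal from the initial load, or exhausts the torus.

This construction has the correct law. For pickups, this follows from the independent increments of the Poisson process. For deliveries, condition on the collections and deliveries so far. The undelivered destinations are then independent, each with law $\varphi(\cdot-x)$ conditioned on its unswept region. A meal therefore survives a decrease from $q$ to $q'$ with probability $q'/q$. This is also the probability that a uniform mark known to be below $q$ is below $q'$.

We use two properties of the construction. The marks of successive meals are i.i.d. uniform, because a mark plays no role before its meal is found. Also, the cell $Q(t)$ that draws card $t$ is determined by the earlier cards and the independent variables used to place points on the boundary.

**Step 2: Live cards.** Put $\eta_0=w\min\varphi$ and $H=\lceil8\delta A/\eta_0\rceil$. Observe the system just after the $H$-th collection. By the Chernoff bound, at least $M$ of the $H$ marks are below $\eta_0$, except with probability $e^{-\delta A}$. Let $F$ be the event that this holds and yet fewer than $M$ meals are on board.

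On $F$, every cell has drawn at least $J-1$ cards. Otherwise an area of at least $w$ would never have been swept, and every meal with a mark below $\eta_0$ would be on board.

Call the last $J-1$ cards of each cell *live*, so that there are $K$ live cards. Every card other than the last of its cell is *used up*, meaning that all its meals have been collected.

Consider any card $t$, and suppose that a cell $Q'$ has exactly $j\ge1$ live cards numbered at most $t$. All sweeping of $Q'$ after card $t$ is drawn is charged to its last $J-j$ cards. An area of at least $b^2-(J-j)w=jw$ in $Q'$ therefore stays unswept from that draw onward. It follows that a meal collected from card $t$ is still on board if its mark is below

$$\theta_t=w\sum_{t'\le t,\ t'\text{ live}}\varphi\big(Q(t),Q(t')\big). \tag{A2}$$

By (A1), $\theta_t\le1$. By the symmetry of $\varphi(Q,Q')$ and (A1),

$$\sum_{t\text{ live}}\theta_t\ \ge\ \frac w2(J-1)^2\sum_{Q,Q'}\varphi(Q,Q')\ \ge\ \Big(\frac12-\frac CJ\Big)K. \tag{A3}$$

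**Step 3: A small load requires many poor cards.** Call a card *poor* if, for some $u\in[0,1]$, it has fewer than $\delta w(u-2/J)$ marks below $u$. Rounding $u$ down to a multiple of $1/J$ and applying the Poisson lower-tail bound gives

$$\mathbb P(\text{a card is poor})\le p:=J\exp\big(-\delta w/(2J^2)\big).$$

Suppose that fewer than $K/J$ live cards are poor. Discard these, and also the $G$ cards that are last in their cells. By (A2) and (A3), the remaining live cards put at least

$$\delta w\Big(\sum_{t\text{ live}}\theta_t-G-\frac{3K}J\Big)\ge\Big(\frac12-\frac CJ\Big)\delta A$$

meals on board. Choose $J$ so that $C/J\le\varepsilon$ here. The load would then be at least $M$. Hence, on $F$, at least $K/J$ live cards are poor.

**Step 4: Counting the possible sets of live cards.** Let $t_1<\dots<t_K$ be the live cards, and put $Q_i=Q(t_i)$. Set $n_1=t_1-1$. For $i\ge2$, let $n_i$ be the number of cards drawn by $Q_i$ strictly between $t_{i-1}$ and $t_i$. Call $(Q_i,n_i)_{i\le K}$ the *code*.

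Any fixed code defines a rule for reading the cards. At stage 1, pass the first $n_1$ cards and select the next. At stage $i\ge2$, pass the next $n_i$ cards drawn by $Q_i$ and select the following card drawn by $Q_i$, ignoring all other cells.

The role of each card is decided before its content is seen. For a fixed code, the passed and selected cards are therefore i.i.d. If the rule does not terminate, complete the list with fresh independent cards.

For $i\ge2$, put $\eta_i=w\max_{j<i}\varphi(Q_i,Q_j)$. On $F$, the true code has three properties.

1. At most $H+G$ of the cards passed at stage 1 are nonempty. Indeed, all but at most $G$ of them are used up, and only $H$ meals have been collected.
2. For each $i\ge2$, the cards passed at stage $i$ together have fewer than $M$ marks below $\eta_i$. These cards are used up, and by (A2) all such meals are on board.
3. At least $K/J$ selected cards are poor.

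For a fixed code these conditions concern disjoint groups of cards, so their probabilities multiply. Summing the first over $n_1\ge0$ gives

$$\frac{H+G+1}{1-e^{-\delta w}}\le2(H+G+1).$$

Summing the second over $n_i\ge0$, and using the mean time of the $M$-th arrival of a Poisson process, gives

$$\sum_{n\ge0}\mathbb P\big(\mathrm{Poisson}(n\delta w\eta_i)<M\big)\le1+\frac M{\delta w\eta_i}\le\frac{2JG}{\eta_i}.$$

There are at most $G^K$ sequences of cells. Thus

$$\mathbb P(F)\le G^K\cdot2(H+G+1)\cdot\max_{(Q_i)}\prod_{i=2}^K\frac{2JG}{\eta_i}\cdot2^Kp^{K/J}. \tag{A4}$$

To bound the product, let $r_i$ be the distance from the center of $Q_i$ to the nearest center among $Q_1,\dots,Q_{i-1}$. Since $\varphi(x)\ge(2\pi\sigma^2)^{-1}e^{-|x|^2/(2\sigma^2)}$ and $w\ge\sigma^2/(4J^3)$,

$$\ln(1/\eta_i)\le C_J+r_i^2/\sigma^2,\qquad \ln H\le C_J+\ln(\delta A)+A/\sigma^2 .$$

For $r>0$, the centers with $r_i\ge r$ are pairwise at least $r$ apart, so there are at most $CA/r^2$ of them. Every nonzero $r_i$ lies in $[b,L]$. Summing over dyadic ranges gives $\sum_ir_i^2\le CA\ln(eG)$.

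Now use $A/\sigma^2\le G\le4J^2A/\sigma^2$ and $Kw\ge A/2$ in (A4):

$$\ln\mathbb P(F)\le C_J\frac A{\sigma^2}\ln\frac{eA}{\sigma^2}+\ln(\delta A)-\frac{\delta A}{4J^3}.$$

Under (2), with $C_\varepsilon$ large, the last term dominates. Adding the exceptional probability from Step 2, we obtain

$$\mathbb P(\text{load after the $H$-th collection}<M)\le e^{-\delta A/(8J^3)}. \tag{A5}$$

The initial state was arbitrary. Restarting just after collection $a-H$ extends (A5) to every $a\ge H$, which proves the second assertion.

**Step 5: The mean load.** Start empty, and call a non-null leg *light* if it begins with fewer than $M-1$ meals. A light collecting leg ends with fewer than $M$ meals. Match each light delivering leg that begins with $j$ meals to the latest collection that raised the load to $j$. This matching is injective.

By (A5), the expected number of light legs among the first $n$ is thus at most $2H+2ne^{-\delta A/(8J^3)}$. Each has length at most $L$.

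On the other hand, $\mathbb EP_n\ge n(1-e^{-\delta A})/2\ge n/4$. By Proposition 1, the expected total distance is at least $n/(C\sqrt\delta)$. Hence

$$N_D\ge(M-1)\Big(1-C\sqrt{\delta A}\,e^{-\delta A/(8J^3)}\Big)\ge(1/2-2\varepsilon)\delta A$$

for $C_\varepsilon$ large. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### A.3 Proof of Proposition 3

Here $c$ and $C$ denote positive constants depending only on $\sigma$ and $\delta_0$. We have $\varphi(x)\ge c$ for $|x|\le1$, and $\varphi(x)\le Ce^{-c|x|^2}$ for all $x$.

**Step 1: Probabilities of histories.** A *history* lists, for each leg, the node reached and the destination of the meal collected there, if any. Suppose the deliverer is at $p$ and the set of destinations on board is $Y$. Let $\psi(p,z,Y)$ be the probability that $z$ is chosen, given that $z$ is pending. The possible legs have the following probabilities:

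$$\begin{aligned}
&\text{move to $z$ and collect a meal for $y$:}&&\delta\,\varphi(y-z)\,\psi(p,z,Y),\\
&\text{move to $z$ and collect nothing:}&&(1-\delta)\,\mathbf 1\{z\in Y\}\,\psi(p,z,Y),\\
&\text{null leg:}&&(1-\delta)^{A-1}\,\mathbf 1\{Y=\emptyset\}.
\end{aligned}$$

The function $\psi$ is nonincreasing in $Y$. It does not depend on whether $z\in Y$, or on nodes of $Y$ that the leg does not sweep. Since no nearer node may offer a pickup, $\psi\le Ce^{-c|z-p|^2}$. For a leg of length one, $\psi\ge1/4$ whatever the load.

**Step 2: Splicing.** We need to change part of a route while keeping all later stops.

*Claim.* Let $\beta$ be a sequence of legs with positive probability from the state $(z,Y)$. Let $\Gamma$ and $U$ be sets of nodes, with no node of $U$ swept by $\beta$. Let $(z,Y')$ be a state with

$$Y\setminus\Gamma\subseteq Y'\subseteq Y\cup U .$$

Form $\beta'$ from $\beta$ by collecting a local meal at the first visit to each node of $\Gamma$, if that visit collected nothing. Then

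$$\mathbb P(\beta'\mid z,Y')\ge c^{|\Gamma|}\,\mathbb P(\beta\mid z,Y),$$

and at most $2^{|\Gamma|}$ sequences $\beta$ give the same $\beta'$.

To prove this, run the two sequences side by side. By induction, the new destination set is always contained in the union of the old one and $U$. It lacks only nodes of $\Gamma$ that $\beta$ has not yet visited.

Consequently no factor $\psi$ decreases, and every move of $\beta'$ that collects nothing still reaches a destination on board. If $\beta$ has a null leg, then $U=\emptyset$ and the new load is also empty at that leg. Each modified visit replaces a factor $1-\delta$ by $\delta\varphi(0)\ge c$. Finally, $\beta$ is recovered by specifying which first visits were modified. This proves the claim.

**Step 3: Upper bound.** Fix a node $y$, and let $X_n(y)$ be the number of meals for $y$ on board after leg $n$. Then $\mathbb EX_n(y)$ is the sum of $\mathbb P(\omega)$ over pairs $(\omega,k)$ of the following kind. The history $\omega$ has $n$ legs, leg $k$ collects a meal for $y$ at some node $x\ne y$, and $y$ is not visited afterward.

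Modify such a history in three ways.

1. Make the meal of leg $k$ local.
2. After leg $k$, insert a fixed shortest walk of unit legs from $x$ to $y$ and back, collecting a local meal at each stop. Its length $l$ is at most $3|x-y|$ and at most $2L$.
3. Splice on the remaining legs, with $\Gamma$ the set of stops of the walk and $U=\emptyset$.

The new history $\omega'$ satisfies

$$\mathbb P(\omega)\le\varphi(y-x)\,C^{l}\,\mathbb P(\omega').$$

Given $x$ and $\omega'$, the last visit to $y$ determines $k$. At most $2^l$ pairs therefore lead to the same $(x,\omega')$. Histories of each length have total probability one, so

$$\sum_{n\le T}\mathbb EX_n(y)\le(T+2L)\sum_x\varphi(y-x)\,C^{|x-y|}\le C(T+2L).$$

Summing over $y$ gives

$$\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb EB_n\le CA. \tag{A6}$$

**Step 4: Lower bound.** Let $z_n$ and $Y_n$ be the position and the destination set after leg $n$. Fix $y$. Let $\Omega_n(y)$ be the set of histories of $n$ legs in which $y$ has been swept, $z_n\ne y$ and $y\notin Y_n$.

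For $\omega\in\Omega_n(y)$, let leg $k$, from $p$ to $z$, be the last to sweep $y$. Put $d=|z-p|$, or $d=L$ if the leg is null. Then $|y-p|\le d$. Every leg sweeps both its endpoints, and $z_n\ne y$, so none of the legs $k,\dots,n$ ends at $y$. Since $y\notin Y_n$, no meal for $y$ is on board from the start of leg $k$ onward.

For each $(p,z,y)$, fix a walk of $l\le Cd$ unit legs from $p$ to $z$ that never steps onto $y$ and has a designated intermediate stop adjacent to $y$. Such a walk exists because $p$ and $z$ are within $2d$ of $y$, and bypassing one node takes a bounded number of extra legs.

Replace leg $k$ by this walk, with the following collections.

- At the designated stop, collect a meal for $y$.
- At the final stop, collect the meal of the original leg $k$, or a local meal if there was none.
- At every other stop, collect a local meal.

Splice on the remaining legs, with $\Gamma$ the set of stops of the walk and $U=\{y\}$. If leg $k$ collected a meal, the factor $\varphi$ for that meal appears in both histories. Apart from this factor, the old leg has probability at most $Ce^{-cd^2}$, and the new walk has probability at least $c^l$. The new history $\omega'$ thus satisfies

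$$\mathbb P(\omega)\le C^de^{-cd^2}\,\mathbb P(\omega').$$

At the end of $\omega'$, exactly one meal for $y$ is on board. Given $(p,z)$, the collection of that meal locates the inserted walk. At most $2^{l+1}$ histories therefore lead to the same $(p,z,\omega')$.

There are $O(j^4)$ possible pairs $(p,z)$ with $d\le j$, so $\sum_{p,z}C^de^{-cd^2}$ is bounded independently of $L$. Hence

$$\sum_{n\le T}\mathbb P(\Omega_n(y))\le C\sum_{n\le T+CL}\mathbb P(y\in Y_n).$$

By the definition of $\Omega_n(y)$,

$$1\le\mathbb P(\Omega_n(y))+\mathbb P(y\in Y_n)+\mathbb P(z_n=y)+\mathbb P(y\text{ is not swept in $n$ legs}).$$

The last term tends to zero, because from any state the deliverer reaches $y$ within $L$ legs with probability at least $(\delta/4)^L$. Averaging over $n$ and summing over $y$ gives

$$\liminf_{T\to\infty}\frac1T\sum_{n\le T}\mathbb E|Y_n|\ge\frac{A-1}{C+1}\ge cA. \tag{A7}$$

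This is the assertion on distinct destinations.

**Step 5: From legs to distance.** Given the past, a leg collects a meal with probability at least $\delta/4$, and its length exceeds $r$ with probability at most $Ce^{-cr^2}$. Thus $\mathbb EP_n$ and $\mathbb E\sum_{k\le n}d_k$ both lie between $cn$ and $Cn$. A leg that begins with a meal on board has length at least one, so

$$\mathbb E|Y_{k-1}|\le\mathbb E[B_{k-1}d_k]\le C\,\mathbb EB_{k-1}.$$

The bounds on $N_D$ and $W$ follow from (A6) and (A7). ∎

### A.4 Proof of Proposition 4

In part (a), take $C\ge512$, so that $A\ge512\ell_0^2$ in both parts. Put $\delta'=\delta+2/A$. Proposition 1 and $\ell\le\ell_0$ give $\delta'\ge1/(128\ell_0^2)$. Hence

$$\delta\ge\delta'/2\ge1/(256\ell_0^2).$$

Part (b) now follows from Proposition 3. In part (a), for $C$ large, condition (2) holds with $\varepsilon=1/4$. Propositions 1 and 2 then give

$$vW\ge N_D\,\ell\ge\frac{\delta'A}8\cdot\frac1{\sqrt{128\delta'}}\ge\frac A{1024\,\ell_0}.\qquad∎$$

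### A.5 Proof of Proposition 5

Put $a=A/m$ and $s=\sigma+\sqrt a$, and let $n$ be the batch size. Any $k$ points in a square of side $h$ can be visited by a round trip from its center of length at most $Ch\sqrt k$ (Few, 1955).

First visit the origins of the batch. Then lift the destinations to the plane and group them by distance from the zone's center. Group 0 has distance at most $s$, and group $j\ge1$ has distance in $(2^{j-1}s,2^js]$. The size $n_j$ of group $j$ satisfies $\mathbb En_j\le Cn\exp(-c4^j)$. Visit the groups in turn. By Minkowski's inequality, the service time $S$ satisfies

$$v\sqrt{\mathbb ES^2}\le Cs\sqrt n+C\sum_{j\ge0}2^js\sqrt{\mathbb En_j}\le C_1s\sqrt n$$

for an absolute constant $C_1$.

Choose $n=\lceil(2C_1\lambda as/v)^2\rceil$ and put $\tau=n/(\lambda a)$. Then $\sqrt{\mathbb ES^2}\le\tau/2$. The times between batches have mean $\tau$ and variance at most $\tau^2$. Service times are i.i.d. and independent of arrival times, so each zone is a stable $GI/G/1$ queue.

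Kingman (1962) bounds the mean queueing time by the sum of the two variances divided by twice the difference of the two means. Here this is at most $5\tau/4$. Batch formation and service each add at most $\tau/2$ on average. Finally, $\ell_0=v/(\lambda a)$ gives $\tau\le(\ell_0+4C_1^2s^2/\ell_0)/v$, and $s^2\le2(\sigma^2+A/m)$. ∎
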